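\documentclass[11pt]{article}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem*{MD}{Assumption MD}
\newtheorem*{ER}{Assumption ER}
\newtheorem*{CS}{Assumption CS}
\newtheorem*{FS}{Assumption FS}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Asymptotically Unbiased Estimation of Panel Data Models with Interactive Fixed Effects: Any $T$, and a Cube Root Threshold for Factor Strength}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Higgins (2021) projects a dynamic panel with interactive fixed effects onto the span of its covariates. With $T$ fixed and strong factors, he obtains a normal limit centred at the truth despite cross-sectional and serial dependence. This paper determines, up to a logarithmic factor, how strong the factors must be for such a limit to be attainable in a panel of any shape. If the cross-section is reduced to $q$ dimensions, the threshold for the smallest nonzero singular value of the transformed factor term is $\sqrt{q+T}+(qT)^{1/3}$. Above it, a new estimator is $\sqrt{nT}$ consistent, asymptotically normal and asymptotically unbiased. No restriction is placed on $T/n$, the error covariance is unknown and need not be separable or sparse, and only an upper bound on the number of factors is required. At the threshold no estimator has these properties, even with Gaussian errors and a separable covariance. In a square panel the threshold is of order $n^{2/3}$, well above the order $n^{1/2}$ at which factors become detectable.
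\end{abstract}

\section{Introduction}

Consider the dynamic panel regression
\begin{align}
y_t=\alpha y_{t-1}+\sum_{k=1}^K\beta_kx_{kt}+\Lambda f_t+\eps_t,\qquad t=1,\dots,T.\label{model}
\end{align}
The outcome $y_t$, the exogenous covariates $x_{kt}$ and the error $\eps_t$ are $n\times1$ vectors. The loadings $\Lambda$ and the factors $f_t$ are unobserved and may be related to the covariates in any way. The aim is to estimate $\theta\coloneqq(\alpha,\beta^\top)^\top$ when the errors are correlated across individuals and over time in an unknown manner.

When $n$ and $T$ are of comparable size, the principal component (PC) estimator of Bai (2009) has biases as large as its standard error; see also Moon and Weidner (2015, 2017). Higgins (2021) applies that estimator after projecting the model onto the $TK$ columns of the covariates. His main result, Theorem 2, gives a centred normal limit when $T$ is fixed, the number of factors is known, the transformed factors are strong, and the error covariance is a Kronecker product. The centring does not survive in long panels. Serial correlation produces a bias of order $\sqrt{T^3/n}$ standard errors. His Theorem 1 allows $T$ to be proportional to $n$, but it has four bias terms and excludes even a stationary moving average error.

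Other ways of dealing with the bias use more structure. Ahn, Lee and Schmidt (2013) keep $T$ fixed. Pesaran (2006), Norkut\.e et al.\ (2021), Cui et al.\ (2022) and Beyhum and Gautier (2023) give the covariates a factor structure, the last of these allowing factors that are not strong. Bai and Liao (2017) use a sparse error covariance. The bootstrap of Gong and Kim (2026) takes individuals to be independent, factors to be strong, and $n$ and $T$ to be proportional. Hsiao, Shi and Zhou (2022) allow either dimension to be fixed, and obtain unbiasedness with lagged outcomes when the errors are independent over time. When factor strength is left unrestricted, Zhu (2019) shows that valid confidence intervals cannot match those available with strong factors, and Armstrong, Weidner and Zeleneev (2022) widen their intervals by a bound on the bias.

The present paper asks when the conclusion of Higgins's Theorem 2 can be reached by some estimator. Suppose that the cross-section is reduced to $q$ dimensions. His transformation has $q=TK$, and the original model has $q=n$. Define the strength of the factors as the smallest nonzero singular value of the transformed factor term, and let
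\begin{align}
s_*\coloneqq\sqrt{q+T}+(qT)^{1/3}.\label{sstar}
\end{align}
Theorem \ref{main} gives a centred normal limit at the rate $\sqrt{nT}$ whenever the strength exceeds $s_*$ by a logarithmic factor. Here $T$ may be fixed, proportional to $n$, or much larger than $n$. With Higgins's transformation the required strength falls from $\sqrt{nT}$ to about $T^{2/3}$, and with $T$ fixed his asymptotic variance is recovered. Theorem \ref{lower} shows that no estimator achieves such a limit over all models with strength of order $s_*$. To my knowledge, the term $(qT)^{1/3}$ has not previously been identified as either sufficient or necessary.

\textbf{Outline}: Section \ref{sec:est} constructs the estimator. Section \ref{sec:con} treats its preliminary step, Section \ref{sec:exp} expands it, and Section \ref{sec:dis} gives its distribution. Section \ref{sec:fur} contains the impossibility result, and Section \ref{sec:end} closes with open questions. All proofs are in the appendix.

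\textbf{Notation}: The spectral, Frobenius, maximum column sum and maximum row sum norms are $\|\cdot\|_2$, $\|\cdot\|_F$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$. The $r$-th largest singular value is $\sigma_r$, the smallest eigenvalue is $\mu_{\min}$, $A^+$ is the Moore--Penrose inverse, and $e_i$ is a coordinate vector. Write $\ip AB\coloneqq\operatorname{tr}(A^\top B)$, $\delta\cdot Z\coloneqq\sum_\kappa\delta_\kappa Z_\kappa$ and $\nu\coloneqq\sqrt{nT}$. Limits are taken along sequences of models with $\nu\to\infty$, in which the numbers of covariates and factors are fixed and everything else may vary. True values carry a superscript $0$, $c$ is a generic positive constant, and w.p.a.1 abbreviates `with probability approaching 1'.

\section{Estimation Approach}\label{sec:est}

\subsection{Transformation}

Collect the data in $n\times T$ matrices $Y,X_1,\dots,X_K$, and put $\mathscr X\coloneqq(X_1,\dots,X_K)$ and $\Gamma\coloneqq\Lambda F^\top$, where $F$ has rows $f_t^\top$. Let $W$ be the $T\times T$ matrix with ones on the superdiagonal and zeros elsewhere. Then \eqref{model} reads
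\begin{align*}
Y=\theta^0\cdot H+\Gamma+\eps,\qquad H_1\coloneqq YW+y_0e_1^\top,\qquad H_{k+1}\coloneqq X_k.
\end{align*}
The vector $y_0$ may be the observed initial outcome. Alternatively, as in Higgins (2021), one may set $y_0=0$ and count the initial condition as one of the factors.

Let $Q$ be an $n\times q$ matrix with orthonormal columns whose span contains the columns of $\mathscr X$. It may depend on the covariates, but $q$ is nonrandom. The default is $q=\min\{n,TK\}$, which gives Higgins's transformation when $\mathscr X$ has full column rank. A tilde denotes premultiplication by $Q^\top$. With $S\coloneqq I_T-\alpha^0W$ and $G\coloneqq S^{-1}W$, solving for $Y$ gives
\begin{align}
\tilde H_1=\Big(\sum_k\beta_k^0\tilde X_kW+\tilde y_0e_1^\top\Big)S^{-1}+(\tilde\Gamma+\tilde\eps)G.\label{lag}
\end{align}

Put $d\coloneqq\min\{q,T\}$. The estimator depends on one nonrandom integer $m$, which satisfies throughout
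\begin{align}
m\to\infty,\qquad m\ge\log(2d),\qquad m^{12}=O(\nu).\label{tune}
\end{align}
When $n\to\infty$, the choice $m=\lceil\log(2n)\rceil$ will do. Lagged covariates serve as instruments for the lagged outcome, as they do in Norkut\.e et al.\ (2021). Let
\begin{gather*}
\mathscr I\coloneqq\{\tilde X_kW^l:1\le k\le K,\ 0\le l\le m\},\\
V_1(\theta)\coloneqq\sum_{l=1}^m\sum_k\alpha^{l-1}\beta_k\tilde X_kW^l,\qquad V_{k+1}(\theta)\coloneqq\tilde X_k.
\end{gather*}

\subsection{Nested Projections}

With $T$ fixed, the transformation succeeds because it confines the model to a small exogenous space, in which the errors cannot be overfitted. As $T$ grows, that space ceases to be small. The remedy is to use a nested family of spaces.

Let $x\coloneqq\|\mathscr X\|_F$, $B_1\coloneqq\sum_k\tilde X_k\tilde X_k^\top$ and $B_2\coloneqq\sum_{V\in\mathscr I}V^\top V$. Put $m_j\coloneqq2^jm$, and let $J$ be the smallest positive integer with $m_J\ge d$. For $i=1,2$ and $0\le j<J$, let $\Pi_{ij}$ project onto the eigenvectors of $B_i$ with eigenvalues of at least $x^2/m_j$. Let $\Pi_{iJ}$ project onto the range of $B_i$. For a $q\times T$ matrix $A$, write
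\begin{align*}
A_{[j]}\coloneqq\Pi_{1j}A\Pi_{2j},\qquad A_{(j)}\coloneqq A_{[j]}-A_{[j-1]},\qquad A^\flat\coloneqq A-A_{[0]}.
\end{align*}
The layer $V_{(j)}$ of an instrument has spectral norm at most $3x/\sqrt{m_j}$, while the error in the block that contains it has spectral norm of roughly $\sqrt{m_j}$. The two orders offset one another at every level. The idea of controlling a low rank estimation error through the spectral norm of the weights is taken from Armstrong et al.\ (2022).

\subsection{Objective Function}

Let $R$ be an upper bound on the number of factors. Let $E_j(\theta)$ be what remains of $(\tilde Y-\theta\cdot\tilde H)_{[j]}$ after its first $R$ principal components are subtracted, and define
\begin{align*}
\mathcal Q(\theta)\coloneqq\|E_0(\theta)\|_F+\frac1x\max_{V\in\mathscr I}\Big|\sum_{j=1}^J\ip{V_{(j)}}{E_j(\theta)}\Big|.
\end{align*}
The preliminary estimator $\check\theta$ is any point of the parameter space $\Theta$ with $\mathcal Q(\check\theta)\le\inf_\Theta\mathcal Q+1$. If $\Pi_{10}$ and $\Pi_{20}$ are identity matrices, then $\mathcal Q^2/nT$ is Higgins's objective function.

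\subsection{Estimation by Instrumental Variables}

Let $\hat R$ be the number of singular values of $\tilde Y-\check\theta\cdot\tilde H$ that exceed $m^4s_*$. Let $\hat P_1$ and $\hat P_2$ project onto the corresponding left and right singular vectors, and put $\hat M_i\coloneqq I-\hat P_i$. Define
\begin{gather}
w_{1j}\coloneqq m^5\Big(1+\frac{q}{s_*\sqrt{m_j}}\Big),\qquad w_{2j}\coloneqq m^5\Big(1+\frac{T}{s_*\sqrt{m_j}}\Big),\notag\\
\hat C_{ij}\coloneqq(I+w_{ij}^2\Pi_{ij}\hat P_i\Pi_{ij})^{-1}\Pi_{ij}.\label{ridge}
\end{gather}
Within block $j$, the matrix $\hat C_{ij}$ removes the directions in which the estimated loadings or factors are appreciable. It leaves alone the directions in which they might be mere estimation error. The instruments are
\begin{align}
\hat A_\kappa\coloneqq\hat M_1\Big(\hat C_{10}\tilde H_\kappa\hat C_{20}+\sum_{j=1}^J\hat C_{1j}V_\kappa(\check\theta)_{(j)}\hat C_{2j}\Big)\hat M_2,\label{inst}
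\end{align}
and the estimator $\hat\theta$ solves the linear equations
\begin{align}
\ip{\hat A_\kappa}{\tilde Y-\hat\theta\cdot\tilde H}=0,\qquad\kappa=1,\dots,K+1.\label{est}
\end{align}

\begin{remark}
No covariance matrix or bias term is estimated. In the innermost block the projected lagged outcome is its own instrument, a device that Higgins (2021) adapts from Balestra and Nerlove (1966). The powers of $m$ are chosen to keep the proofs short and are not calibrated for small samples.
\end{remark}

\section{Consistency}\label{sec:con}

Let $\mathcal C$ be a $\sigma$-algebra with respect to which the covariates and $\Gamma$ are measurable, and put $\bar y_0\coloneqq\E[y_0|\mathcal C]$.

\begin{MD}[Model]
(i) $\theta^0\in\Theta$, a compact set on which $|\alpha|<1$.
(ii) The covariates have uniformly bounded fourth moments, and $\|\Gamma\|_F=O_p(\nu)$.
(iii) $\E\|y_0\|_2^2\le cn$ and $\|\operatorname{Var}(y_0|\mathcal C)\|_2\le c$. Moreover, either $y_0=0$, or $T\to\infty$, or
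\begin{align}
T\text{ is fixed},\quad q=TK,\quad\text{and}\quad\mu_{\min}(\mathscr X^\top\mathscr X/n)\ge1/c\ \text{ w.p.a.1}.\label{short}
\end{align}
\end{MD}

\begin{ER}[Error]
$\operatorname{vec}(\eps)=Lu$, where the $nT\times nT$ matrix $L$ is $\mathcal C$-measurable, $\|L\|_1,\|L\|_\infty\le c_L$ and $\mu_{\min}(LL^\top)\ge1/c_L$. Given $\mathcal C$, the elements of $u$ are independent, with mean zero, unit variance and uniformly bounded fourth moments.
\end{ER}

Higgins's Assumption ER* is the case $L=\Sigma_T^{1/2}\otimes\Sigma_n^{1/2}$ with identically distributed innovations. Assumption ER also permits conditional heteroskedasticity, and serial correlation that differs between individuals. An observed $y_0$ may be correlated with the errors. Define
\begin{align*}
\tilde Z_1\coloneqq Q^\top\Big(\sum_k\beta_k^0X_kW+\bar y_0e_1^\top\Big)S^{-1},\qquad\tilde Z_{k+1}\coloneqq\tilde X_k.
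\end{align*}

\begin{CS}[Consistency]
$R\ge R^0\coloneqq\rank(\tilde\Gamma)$, and there is a constant $b>0$ such that w.p.a.1
\begin{align*}
\min_{\|\delta\|_2=1}\ \sum_{r>R+R^0}\sigma_r^2(\delta\cdot\tilde Z)\ge b\,nT.
\end{align*}
\end{CS}

For $y_0=0$ this is Higgins's Assumption CS, which follows Moon and Weidner (2015).

\begin{proposition}[Consistency]\label{pilot}
Under Assumptions MD, ER and CS, $\|\check\theta-\theta^0\|_2=O_p(m^3/\sqrt{nT})$.
\end{proposition}

\section{Asymptotic Expansion}\label{sec:exp}

The next assumption takes the place of Higgins's Assumption AE, under which $R=R^0$ and $\sigma_{R^0}(\tilde\Gamma)$ is of order $\sqrt{nT}$.

\begin{FS}[Factor Strength]
Either $R^0=0$, or $m^{12}s_*/\sigma_{R^0}(\tilde\Gamma)=O_p(1)$.
\end{FS}

An informal calculation explains the form of $s_*$. Factors of strength $s$ stand out from the errors once $s\gg\sqrt{q+T}$. Even then, unknown cross-sectional correlation tilts the estimated loadings by an angle of order $T/s^2$ in a fixed direction. Unknown serial correlation likewise tilts the estimated factors by $q/s^2$. An estimating equation can be made insensitive to each tilt separately. Their product leaves a term of order $s(T/s^2)(q/s^2)=qT/s^3$, which is small only if $s\gg(qT)^{1/3}$.

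Let $P_1$ and $P_2$ project onto the column and row spaces of $\tilde\Gamma$, and put $M_i\coloneqq I-P_i$. Let $C_{ij}$ be \eqref{ridge} with $P_i$ in place of $\hat P_i$, and define
\begin{align}
A_\kappa\coloneqq\tilde Z_\kappa^\flat+C_{10}\tilde Z_\kappa C_{20},\qquad(D_*)_{\kappa\kappa'}\coloneqq\frac{\ip{A_\kappa}{\tilde Z_{\kappa'}}}{nT},\qquad g_\kappa\coloneqq\frac{\ip{A_\kappa}{\tilde\eps}}{\sqrt{nT}}.\label{pop}
\end{align}
The matrices $A_\kappa$ are $\mathcal C$-measurable, so $\E[g|\mathcal C]=0$.

\begin{proposition}[Asymptotic Expansion]\label{expand}
Under Assumptions MD, ER, CS and FS, w.p.a.1 $\hat R=R^0$ and $\mu_{\min}(D_*)\ge b$. Moreover, $\|\hat A_\kappa-A_\kappa\|_F=o_p(\nu)$ and
\begin{align*}
\sqrt{nT}(\hat\theta-\theta^0)=D_*^{-1}g+o_p(1).
\end{align*}
\end{proposition}

\section{Asymptotic Distribution}\label{sec:dis}

Let $\Omega_*\coloneqq\operatorname{Var}(g|\mathcal C)$ and $\mathcal V\coloneqq D_*^{-1}\Omega_*D_*^{-1}$.

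\begin{theorem}[Any $T$]\label{main}
Under Assumptions MD, ER, CS and FS,
\begin{align*}
\sqrt{nT}\,\mathcal V^{-1/2}(\hat\theta-\theta^0)\xrightarrow{d}\mathcal N(0,I_{K+1}),
\end{align*}
and $\|\mathcal V\|_2\le c_L^2/b$ w.p.a.1.
\end{theorem}

Higgins's Assumptions AD and BE are not needed. If his transformation is used and the eigenvalues of $F^\top F$ are of order $T$, then Assumption FS asks that those of $\tilde\Lambda^\top\tilde\Lambda$ be at least of order $m^{24}T^{1/3}$, rather than $n$. With $T$ fixed, any prescribed rate of divergence is enough, provided that $m$ grows sufficiently slowly.

\subsection{Strong Factors}

\begin{corollary}[Strong Factors]\label{strong}
Suppose that Assumptions MD, ER and CS hold and that $\sqrt{nT}/\sigma_{R^0}(\tilde\Gamma)=O_p(1)$. Then Theorem \ref{main} applies in each of the following cases:
\begin{enumerate}
\item[(i)] $q=\min\{n,TK\}$, $m=\lceil\log(2n)\rceil$, $n\to\infty$, and $T$ is arbitrary;
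\item[(ii)] $Q=I_n$, $m=\lceil\log(2d)\rceil$, and $n,T\to\infty$ at any relative rate.
\end{enumerate}
\end{corollary}

Case (i) covers the settings of both of Higgins's theorems, as well as panels with $TK>n$. Case (ii) needs the factors to be strong only in the original model, so the loadings may be unrelated to the covariates.

\subsection{Asymptotic Variance}

Let $D$ and $\Omega$ be defined like $D_*$ and $\Omega_*$, with $M_1\tilde Z_\kappa M_2$ in place of $A_\kappa$. Under Higgins's assumptions these are the matrices in his Theorem 2.

\begin{corollary}[Variance]\label{var}
Under the assumptions of Theorem \ref{main}, $\mathcal V=D^{-1}\Omega D^{-1}+o_p(1)$ if either \eqref{short} holds, or $\|M_1\tilde Z_\kappa M_2\|_2=o_p(\nu)$ for all $\kappa$.
\end{corollary}

Under \eqref{short}, then, the wider validity has no first-order cost. The second condition holds, for example, if $T\to\infty$, $F$ has full column rank, and $X_k=\Lambda\Phi_kF^\top+\eta_k$ with $\|\eta_k\|_2=o_p(\nu)$. In other designs $\mathcal V$ may differ from $D^{-1}\Omega D^{-1}$.

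\begin{remark}
Like the result it extends, Theorem \ref{main} is stated in terms of the population variance. Estimating $\Omega_*$ requires information about $LL^\top$. By Proposition \ref{expand}, any estimate of $LL^\top$ that is consistent in spectral norm can be combined with the $\hat A_\kappa$ for this purpose.
\end{remark}

\section{Further Matter: Sharpness of the Threshold}\label{sec:fur}

If $m^{12}$ is deleted from Assumption FS, the conclusion of Theorem \ref{main} fails for every estimator, including those that use the untransformed data.

\begin{theorem}[Impossibility]\label{lower}
Take any sequences with $5\le q\le n$, $T\ge10$ and $nT\to\infty$, and any $\bar v>0$. There are a nonrandom $Q$, a single nonrandom covariate of rank $\min\{q,T\}$, and seven sequences of models with the following properties.
\begin{enumerate}
\item[(i)] Each satisfies Assumptions MD, ER and CS with $R=R^0=2$ and with constants that do not depend on $\bar v$. The errors are Gaussian with a nonrandom covariance $\Sigma_T\otimes\Sigma_n$, and $s_*/\sigma_2(\tilde\Gamma)=O_p(1)$.
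\item[(ii)] No estimator $\hat\beta$ satisfies $\sqrt{nT/v}\,(\hat\beta-\beta^0)\xrightarrow{d}\mathcal N(0,1)$, with $0<v\le\bar v$ w.p.a.1, under all seven. This is so even if $v$ is random and depends on the model.
\end{enumerate}
\end{theorem}

The case $q=T$ is Higgins's transformation, and $q=n$ is the original model. When $n$ and $T$ are proportional, with $F^\top F$ of order $T$ and $\Lambda^\top\Lambda$ of order $n^a$, the two theorems place the boundary at $a=1/3$. The factors are detectable for every $a>0$.

The term $\sqrt{q+T}$ reflects the familiar fact that a weak factor can be absorbed into the error covariance. The term $(qT)^{1/3}$ needs a different construction. One loading vector and one factor are each rotated slightly against a component of the errors. With two factors this can be arranged so that no product of errors arises. The distribution of the data is unchanged, but in the new representation a nonrandom matrix of rank one, and of size proportional to $qT/s^3$, can be added without raising the rank of the factor term. The final step, which differentiates a Gaussian rejection probability, is in the spirit of Hirano and Porter (2012).

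\section{Conclusion}\label{sec:end}

A centred normal limit under cross-sectional dependence, serial dependence and dynamics requires neither a short panel nor strong factors. Up to a logarithmic factor, it requires strength $\sqrt{q+T}+(qT)^{1/3}$. Two questions remain open. The first is whether the logarithmic gap between Theorems \ref{main} and \ref{lower} can be closed. The second is whether the cube root is necessary when there is known to be only one factor, since the lower bound uses two.

\appendix
\section{Proofs}

In Sections \ref{A1}--\ref{A3} tildes are dropped, so that $Y,H_\kappa,Z_\kappa,\Gamma$ and $\eps$ are $q\times T$. The notation $a\lesssim a'$ means $a\le O_p(1)a'$, where the $O_p(1)$ factor does not depend on $j$, on $V\in\mathscr I$ or on $\theta\in\Theta$. The inequality $|\ip AB|\le\rank(B)\|A\|_2\|B\|_2$ is used without comment.

\subsection{Preliminaries}\label{A1}

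By \eqref{tune}, $J\le2m$, and by construction $m_J\le2\max\{m,d\}$. The traces and ranks of $B_1$ and $B_2$ give $\rank\Pi_{10}\le m$ and $\rank\Pi_{ij}\le cmm_j$. Assumptions MD and CS give $x\lesssim\nu$ and, w.p.a.1, $x^2\ge b\nu^2$.

For $V\in\mathscr I$, $VV^\top\preceq B_1$ and $V^\top V\preceq B_2$. Hence $V=V_{[J]}$ and $\|V-V_{[j]}\|_2\le2x/\sqrt{m_j}$. Since $V_{(j)}=(V-V_{[j-1]})_{[j]}$,
\begin{align}
\sum_{j=1}^JV_{(j)}=V^\flat,\qquad\|V_{(j)}\|_2\le\frac{3x}{\sqrt{m_j}},\qquad\|V^\flat\|_2\le\frac{2x}{\sqrt m}.\label{layers}
\end{align}
Each $V_\kappa(\theta)$ is a linear combination of the members of $\mathscr I$. Because $\sup_\Theta|\alpha|<1$, the coefficients have a bounded absolute sum and are uniformly Lipschitz in $\theta$.

The difference $Z_1-V_1(\theta^0)$ consists of a geometric tail, whose Frobenius norm is $o_p(\nu)$, and the term $Q^\top\bar y_0e_1^\top S^{-1}$. The latter is zero if $y_0=0$, and has norm $O_p(\sqrt n)=o_p(\nu)$ if $T\to\infty$. Under \eqref{short}, w.p.a.1 all eigenvalues of $B_1$ and $B_2$ are at least $n/c>x^2/m$. In that case $\Pi_{10}$ and $\Pi_{20}$ are identities, and $A^\flat=0$ for every $A$. In all three cases,
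\begin{align}
\|Z_\kappa^\flat-V_\kappa(\theta^0)^\flat\|_F=o_p(\nu),\qquad\|Z_\kappa^\flat\|_2=o_p(\nu).\label{flat}
\end{align}

By \eqref{lag}, $H_1=Z_1+\Gamma G+\Xi$, where $\Xi\coloneqq\eps G+Q^\top(y_0-\bar y_0)e_1^\top S^{-1}$. The matrices $L$, $G$ and $S^{-1}$ have bounded spectral norms. Thus, for $\mathcal C$-measurable $B$,
\begin{align}
\E[\ip B\eps^2+\ip B\Xi^2\,|\,\mathcal C]\le c\|B\|_F^2.\label{second}
\end{align}
It follows that $\|\eps_{[0]}\|_F+\|\Xi_{[0]}\|_F\lesssim m^{3/2}$ and $\|Z_\kappa\|_F+\|H_\kappa\|_F\lesssim\nu$.

Spectral norms are controlled by Theorem I of Tropp (2016). It states that if $N$ is a finite sum of independent centred $r_1\times r_2$ matrices $N_a$, and $\gamma\coloneqq4(1+2\lceil\log(r_1+r_2)\rceil)$, then
\begin{align}
(\E\|N\|_2^2)^{1/2}\le\big(\gamma\max\{\|\E NN^\top\|_2,\|\E N^\top N\|_2\}\big)^{1/2}+\gamma\big(\E\max_a\|N_a\|_2^2\big)^{1/2}.\label{tropp}
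\end{align}

\begin{lemma}\label{noise}
Let $N=\sum_au_aL_a$ be $r_1\times r_2$ with $r_1\ge r_2$. Suppose that the $u_a$ are independent with mean zero, unit variance and bounded fourth moments, and that the $L_a$ are nonrandom with $\sum_a\ip{L_a}B^2\le c\|B\|_F^2$ for all $B$. Then, with $\ell\coloneqq\log(2r_2)$,
\begin{align*}
\E\|N\|_2^2\le cr_1\ell^2,\qquad\E\|N^\top N-\E N^\top N\|_2\le c\sqrt{r_1r_2}\,\ell^2.
\end{align*}
\end{lemma}

\begin{proof}
The hypothesis implies
\begin{align*}
\|L_a\|_F\le c,\quad\Big\|\sum_aL_aL_a^\top\Big\|_2\le cr_2,\quad\Big\|\sum_aL_a^\top L_a\Big\|_2\le cr_1,\quad\sum_a\|L_a\|_F^4\le cr_1r_2.
\end{align*}
In particular $\E\max_a\|u_aL_a\|_2^4\le cr_1r_2$, so \eqref{tropp} gives the first claim when $r_1\le r_2^2$. Suppose instead that $r_1>r_2^2$. Each entry of $N^\top N$ is a quadratic form in $u$ whose matrix has rank at most $r_1$ and bounded spectral norm, so its variance is at most $cr_1$. Therefore $\E\|N\|_2^2\le cr_1+cr_2\sqrt{r_1}\le cr_1$.

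For the second claim, the standard decoupling identity gives
\begin{align*}
N^\top N-\E N^\top N=\sum_a(u_a^2-1)L_a^\top L_a+4\,\E_I[N_I^\top N_{I^c}],
\end{align*}
where $I$ is a uniformly distributed subset of the indices and $N_I\coloneqq\sum_{a\in I}u_aL_a$. By \eqref{tropp}, the first sum has expected norm at most $c\sqrt{r_1\ell}+c\sqrt{r_1r_2}\,\ell$. Now fix $I$. Let $O$ be an $r_1\times r_2$ matrix, depending only on $N_I$, with orthonormal columns whose span contains the columns of $N_I$. Then $\|N_I^\top N_{I^c}\|_2\le\|N_I\|_2\|O^\top N_{I^c}\|_2$. Apply the first claim to $O^\top N_{I^c}$ given $N_I$, and then to $N_I$. The expectation is at most $c\sqrt{r_1r_2}\,\ell^2$.
\end{proof}

Put $\Sigma_1\coloneqq\E[\eps\eps^\top|\mathcal C]$ and $\Sigma_2\coloneqq\E[\eps^\top\eps|\mathcal C]$. Let $\bar P_i$ project onto the span of the columns of $\Sigma_i^lP_i$, $0\le l\le m$. Let $\bar\Pi_{ij}$ project onto the sum of the ranges of $\Pi_{ij}$ and $\bar P_i$. These projectors are $\mathcal C$-measurable and have rank at most $cmm_j$.

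Apply Lemma \ref{noise} given $\mathcal C$, in orthonormal bases for these ranges, and note that $\ell\le\log(2d)\le m$. Summing the normalised second moments over the at most $3m$ values of $j$ gives
\begin{gather}
\|\bar\Pi_{1j}\eps\bar\Pi_{2j}\|_2+\|\Xi_{[j]}\|_2\lesssim m^2\sqrt{m_j},\qquad\|\eps\|_2\lesssim m^2\sqrt{q+T},\label{N1}\\
\|\bar\Pi_{1j}\eps\|_2\lesssim m^2(\sqrt{m_j}+\sqrt T),\qquad\|\eps\bar\Pi_{2j}\|_2\lesssim m^2(\sqrt{m_j}+\sqrt q).\label{N2}
\end{gather}
For the initial condition in $\Xi_{[j]}$, this uses $\E[\|\Pi_{1j}Q^\top(y_0-\bar y_0)\|_2^2|\mathcal C]\le c\rank\Pi_{1j}$.

\subsection{Proof of Proposition \ref{pilot}}

For $\theta\in\Theta$, put $\delta\coloneqq\theta-\theta^0$, $h\coloneqq\nu\|\delta\|_2$ and $N\coloneqq\eps-\delta_1\Xi-\delta\cdot Z$. Then $Y-\theta\cdot H=\Gamma(I-\delta_1G)+N$. Hence $\Delta_j\coloneqq E_j(\theta)-N_{[j]}$ has rank at most $R+R^0$. By the Eckart--Young theorem, $E_j(\theta)$ is no larger than $N_{[j]}$ in either the spectral or the Frobenius norm. Thus \eqref{N1} gives $\|\Delta_j\|_2\lesssim m^2\sqrt{m_j}+h$.

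By \eqref{second}, $|\ip{V^\flat}{\eps-\delta_1\Xi}|\lesssim x\sqrt m$. Together with \eqref{layers}, this yields
\begin{align}
\Big|\sum_{j=1}^J\ip{V_{(j)}}{E_j(\theta)}+\ip{V^\flat}{\delta\cdot Z}\Big|\lesssim x\Big(m^3+\frac h{\sqrt m}\Big).\label{moment}
\end{align}
Taking $\delta=0$ shows that $\mathcal Q(\theta^0)\lesssim m^3$, and therefore $\mathcal Q(\check\theta)\lesssim m^3$.

Now set $\theta=\check\theta$. By \eqref{moment}, $|\ip{V^\flat}{\delta\cdot Z}|\lesssim\nu(m^3+h/\sqrt m)$. Taking linear combinations over $V\in\mathscr I$ and using \eqref{flat},
\begin{align*}
\|\delta\cdot Z^\flat\|_F^2=\ip{\delta\cdot Z^\flat}{\delta\cdot Z}\le O_p(m^3)h+o_p(1)h^2.
\end{align*}
Also, $\delta\cdot Z_{[0]}-\Delta_0=(\eps-\delta_1\Xi)_{[0]}-E_0(\check\theta)$ has Frobenius norm $O_p(m^3)$. Assumption CS then gives, w.p.a.1,
\begin{align*}
bh^2\le\|\delta\cdot Z-\Delta_0\|_F^2\le O_p(m^6)+O_p(m^3)h+o_p(1)h^2.
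\end{align*}
Hence $h=O_p(m^3)$.\qed

\subsection{Proof of Proposition \ref{expand}}\label{A3}

Write $Y-\check\theta\cdot H=\Gamma+E$ and $s\coloneqq m^{12}s_*$, so that $\|\Gamma^+\|_2\lesssim1/s$. By Proposition \ref{pilot}, $\|E-\eps\|_2\lesssim m^3$. The bounds on $\eps$ in \eqref{N1} and \eqref{N2} therefore hold for $E$, with $m^3$ in place of $m^2$. In particular $\|E\|_2\lesssim m^3s_*$, and Weyl's inequality gives $\hat R=R^0$ w.p.a.1.

Work on this event, and let $\hat\Gamma\coloneqq\hat P_1(\Gamma+E)$. Then $\|\hat\Gamma^+\|_2\lesssim1/s$. Since $\|\hat M_1(\Gamma+E)\|_2\le\|E\|_2$, one has $\|\hat M_1\Gamma\|_2\le2\|E\|_2$, and likewise for $\Gamma\hat M_2$. As $P_i$ and $\hat P_i$ have equal rank,
\begin{align}
\|M_i\hat P_i\|_2=\|\hat M_iP_i\|_2\le2\|E\|_2\|\Gamma^+\|_2\lesssim m^{-9}\sqrt{q+T}/s_*.\label{angle}
\end{align}

Define $\eta_{1j}\coloneqq m^3(\sqrt{m_j}+T/s_*)$ and $\eta_{2j}\coloneqq m^3(\sqrt{m_j}+q/s_*)$. Because $q+T\le s_*^2$, $qT\le s_*^3$ and $m_j\le ms_*^2$,
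\begin{align}
\frac{\eta_{2j}}{w_{1j}}=\frac{\eta_{1j}}{w_{2j}}=\frac{\sqrt{m_j}}{m^2},\qquad\frac{\eta_{1j}\eta_{2j}}s\le\frac{3\sqrt{m_j}}{m^{11/2}}.\label{balance}
\end{align}
This is where the cube root in \eqref{sstar} is used.

\begin{lemma}\label{pc}
Uniformly in $j$,
\begin{align*}
\|\bar\Pi_{1j}E\hat P_2\|_2\lesssim\eta_{1j},\qquad\|\hat P_1E\bar\Pi_{2j}\|_2\lesssim\eta_{2j},\qquad\|\hat P_1E\hat P_2\|_2\lesssim\eta_{1j}+\eta_{2j}.
\end{align*}
The same bounds hold with $\eps$ in place of $E$.
\end{lemma}

\begin{proof}
Let $\zeta_i\coloneqq\|(I-\bar P_i)\hat P_i\|_2\le1$. The main step is to show that
\begin{align}
\sqrt q\,\zeta_1\lesssim1+q/s_*,\qquad\sqrt T\,\zeta_2\lesssim1+T/s_*.\label{zeta}
\end{align}
Suppose that $q\ge T$; the other case follows by transposition. The bound on $\zeta_1$ is immediate from \eqref{angle}.

Let $(\hat\sigma,\hat u,\hat v)$ be one of the $R^0$ leading singular triples of $\Gamma+E$, and put
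\begin{align*}
\lambda\coloneqq\Gamma\hat v/\hat\sigma=\hat u-E\hat v/\hat\sigma,\qquad f\coloneqq\Gamma^\top\hat u/\hat\sigma=\hat v-E^\top\hat u/\hat\sigma.
\end{align*}
These vectors lie in the ranges of $P_1$ and $P_2$, and have norm at most 2 w.p.a.1. Eliminating $\hat u$,
\begin{align*}
(I-\Sigma_2/\hat\sigma^2)\hat v=f+r,\qquad r\coloneqq E^\top\lambda/\hat\sigma+(E^\top E-\Sigma_2)\hat v/\hat\sigma^2.
\end{align*}
By \eqref{second}, $\|P_1E\|_2\lesssim\sqrt T+m^3$. By Lemma \ref{noise}, $\|E^\top E-\Sigma_2\|_2\lesssim m^2\sqrt{qT}+m^6\sqrt q$. Hence $\|r\|_2\lesssim\sqrt T/s_*$.

Since $\|\Sigma_2\|_2\le cq$, w.p.a.1 $\|\Sigma_2/\hat\sigma^2\|_2\le1/3$, and $\hat v=\sum_{l\ge0}(\Sigma_2/\hat\sigma^2)^l(f+r)$. The terms in $f$ with $l\le m$ lie in the range of $\bar P_2$. Those with $l>m$ have total norm at most $3^{-m}\le1/T$. This proves \eqref{zeta}.

Next, by \eqref{N1}, \eqref{N2} and \eqref{zeta},
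\begin{align*}
\|\bar\Pi_{1j}E\hat P_2\|_2\le\|\bar\Pi_{1j}E\bar P_2\|_2+\|\bar\Pi_{1j}E\|_2\zeta_2\lesssim m^3(\sqrt{m_j}+\sqrt T\zeta_2)\lesssim\eta_{1j}.
\end{align*}
The second bound is symmetric. For the third,
\begin{align*}
\|\hat P_1E\hat P_2\|_2\le\|\bar P_1E\hat P_2\|_2+\|\hat P_1E\bar P_2\|_2+\|\bar P_1E\bar P_2\|_2+\zeta_1\zeta_2\|E\|_2,
\end{align*}
and $\zeta_1\zeta_2\|E\|_2\lesssim m^3(\sqrt q\zeta_1+\sqrt T\zeta_2)$. Finally, $\|E-\eps\|_2\lesssim m^3\le\eta_{ij}$.
\end{proof}

The singular value decomposition of $\Pi_{ij}\hat P_i$, and the inequality $t/(1+w^2t^2)\le1/(2w)$, show that
\begin{align}
0\preceq\hat C_{ij}\preceq\Pi_{ij},\qquad\rank(\Pi_{ij}-\hat C_{ij})\le R^0,\qquad\|\hat C_{ij}\hat P_i\|_2\le\frac1{2w_{ij}}.\label{C}
\end{align}
The same is true without hats.

\begin{lemma}\label{rem}
Uniformly in $j$, $\|\hat C_{ij}-C_{ij}\|_2\lesssim m^{-7/2}$. Moreover,
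\begin{align*}
\mathcal R_j\coloneqq\hat C_{1j}\hat M_1(\Gamma+\eps)\hat M_2\hat C_{2j}-C_{1j}\eps C_{2j}
\end{align*}
has rank at most $8R^0$, and $\|\mathcal R_j\|_2\lesssim m^{-3/2}\sqrt{m_j}$.
\end{lemma}

\begin{proof}
Suppress the index $j$, except in $m_j$. By \eqref{angle}, w.p.a.1 $\|B\Gamma\|_2\le2\|B\Gamma\hat P_2\|_2$ for every matrix $B$. Also $\hat M_1(\Gamma+E)\hat P_2=0$. Lemma \ref{pc}, \eqref{balance} and \eqref{C} therefore give
\begin{align}
\|\hat C_1\hat M_1\Gamma\|_2\le2\|\hat C_1\hat M_1E\hat P_2\|_2\lesssim\eta_1+\frac{\eta_1+\eta_2}{w_1}\lesssim\eta_1.\label{leak}
\end{align}
Symmetrically, $\|\Gamma\hat M_2\hat C_2\|_2\lesssim\eta_2$.

Multiplying by $\Gamma^+$ in \eqref{leak} gives $\|\hat C_1\hat M_1P_1\|_2\lesssim\eta_1/s$. Since $\hat P_1=(\Gamma+E)\hat\Gamma^+$,
\begin{align*}
\|C_1M_1\hat P_1\|_2=\|C_1M_1\bar\Pi_1E\hat P_2\hat\Gamma^+\|_2\lesssim\eta_1/s.
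\end{align*}
The resolvent identity reads
\begin{align*}
\hat C_1-C_1=w_1^2\hat C_1(P_1-\hat P_1)C_1=w_1^2\hat C_1(\hat M_1P_1-\hat P_1M_1)C_1.
\end{align*}
By \eqref{C} and \eqref{balance}, its norm is $\lesssim w_1\eta_1/s=m^2\eta_1\eta_2/(s\sqrt{m_j})\lesssim m^{-7/2}$. The case $i=2$ is symmetric.

Now decompose
\begin{align*}
\mathcal R={}&(\hat C_1\hat M_1\Gamma)\Gamma^+(\Gamma\hat M_2\hat C_2)\\
&+\hat C_1(\hat P_1\eps\hat P_2-\hat P_1\eps-\eps\hat P_2)\hat C_2\\
&+(\hat C_1-C_1)\eps\hat C_2+C_1\eps(\hat C_2-C_2).
\end{align*}
The three lines have ranks at most $R^0$, $3R^0$ and $4R^0$. The first has norm $\lesssim\eta_1\eta_2/s$ by \eqref{leak}. The second has norm $\lesssim\eta_2/w_1+\eta_1/w_2$ by Lemma \ref{pc} and \eqref{C}. The third has norm $\lesssim m^{-7/2}m^2\sqrt{m_j}$ by \eqref{N1}. The claim follows from \eqref{balance}.
\end{proof}

\emph{Instruments.} For $j\ge1$, the matrix $\hat M_1\hat C_{1j}V_{(j)}\hat C_{2j}\hat M_2-V_{(j)}$ has rank at most $4R^0$ and spectral norm at most $2\|V_{(j)}\|_2$. So does $C_{1j}V_{(j)}C_{2j}-V_{(j)}$. By \eqref{layers}, in either case the Frobenius norms sum over $j$ to at most $cx/\sqrt m$. In addition, $\|V_\kappa(\check\theta)-V_\kappa(\theta^0)\|_F\lesssim m^4$.

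For $j=0$, \eqref{C} and Lemma \ref{rem} give
\begin{align*}
\|\hat M_i\hat C_{i0}-C_{i0}\|_2=o_p(1),\qquad\|C_{10}\Gamma G\|_F\lesssim\nu/m^5,
\end{align*}
while $\|\Xi_{[0]}\|_F\lesssim m^{3/2}$. Define the $\mathcal C$-measurable matrix
\begin{align*}
A_\kappa^\circ\coloneqq C_{10}\E[H_\kappa|\mathcal C]C_{20}+\sum_{j=1}^JC_{1j}V_\kappa(\theta^0)_{(j)}C_{2j}.
\end{align*}
The preceding bounds, \eqref{flat} and \eqref{tune} show that
\begin{align}
\|\hat A_\kappa-A_\kappa\|_F+\|A_\kappa^\circ-A_\kappa\|_F=o_p(\nu).\label{close}
\end{align}

\emph{Score.} By \eqref{inst},
\begin{align*}
\ip{\hat A_\kappa}{\Gamma+\eps}=\ip{H_\kappa}{C_{10}\eps C_{20}+\mathcal R_0}+\sum_{j=1}^J\ip{V_\kappa(\check\theta)_{(j)}}{C_{1j}\eps C_{2j}+\mathcal R_j}.
\end{align*}
By Lemma \ref{rem} and \eqref{layers}, the terms in $\mathcal R_j$ total $O_p(\nu/m+J\nu m^{-3/2})=o_p(\nu)$. In the remaining terms, replacing $H_\kappa$ by its conditional mean costs at most $\|\Xi_{[0]}\|_F\|\eps_{[0]}\|_F\lesssim m^3$. By \eqref{second}, replacing $\check\theta$ by $\theta^0$ costs at most
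\begin{align*}
c\|\check\theta-\theta^0\|_2\sum_{V\in\mathscr I}\Big|\Big\langle\sum_{j=1}^JC_{1j}V_{(j)}C_{2j},\,\eps\Big\rangle\Big|\lesssim\frac{m^3}\nu\,m\nu=m^4.
\end{align*}
What is left is $\ip{A_\kappa^\circ}\eps$. By \eqref{second} and \eqref{close},
\begin{align}
\nu^{-1}\ip{\hat A_\kappa}{\Gamma+\eps}=g_\kappa+o_p(1).\label{score}
\end{align}

\emph{Jacobian.} By \eqref{close}, $\ip{\hat A_\kappa}{H_{\kappa'}}=\ip{A_\kappa}{H_{\kappa'}}+o_p(\nu^2)$. Furthermore $|\ip{A_\kappa}\Xi|\lesssim\nu$, and
\begin{align*}
|\ip{A_\kappa}{\Gamma G}|\le R^0\|Z_\kappa^\flat\|_2\|\Gamma G\|_2+\|Z_\kappa\|_F\|C_{10}\Gamma G\|_F=o_p(\nu^2).
\end{align*}
The coefficient matrix of \eqref{est}, divided by $\nu^2$, is therefore $D_*+o_p(1)$.

The map $Z\mapsto Z^\flat+C_{10}ZC_{20}$ has matrix $I-\Pi_{20}\otimes\Pi_{10}+C_{20}\otimes C_{10}$, which is symmetric with eigenvalues in $[0,1]$. By \eqref{C}, it changes $Z$ by a matrix of rank at most $2R^0\le R+R^0$. Hence $D_*$ is symmetric and, by Assumption CS, w.p.a.1
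\begin{align}
\delta^\top D_*\delta\ge\nu^{-2}\|\delta\cdot A\|_F^2\ge b\|\delta\|_2^2\qquad\text{for all }\delta.\label{pd}
\end{align}
Solving \eqref{est} and using \eqref{score} completes the proof.\qed

\subsection{Proofs of Theorem \ref{main} and the Corollaries}

Tildes are now restored.

\begin{proof}[Proof of Theorem \ref{main}]
Assumption ER gives $\|L\|_2\le c_L$. By \eqref{pd}, w.p.a.1 $(b/c_L)I\preceq\Omega_*\preceq c_L^2D_*$. Hence $\|\mathcal V\|_2\le c_L^2/b$. Since $D_*=O_p(1)$, also $\mathcal V^{-1}=O_p(1)$.

Next, $\Pi_{i0}\preceq mB_i/x^2$ and $QQ^\top X_k=X_k$. Bounded fourth moments give
\begin{align*}
\max_i\sum_{k,t}X_{k,it}^2\lesssim T\sqrt n,\qquad\max_t\sum_{k,i}X_{k,it}^2\lesssim n\sqrt T.
\end{align*}
It follows that $\max_i\|\Pi_{10}Q^\top e_i\|_2^2\lesssim m/\sqrt n$ and $\max_t\|\Pi_{20}e_t\|_2^2\lesssim m^2/\sqrt T$. Both maxima are at most one, so their product is $O_p(m^2/\sqrt\nu)=o_p(1)$. With \eqref{flat},
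\begin{align*}
\max_{i,t}|(QA_\kappa)_{it}|\le\|\tilde Z_\kappa^\flat\|_2+\|\tilde Z_\kappa\|_2\max_{i,t}\|\Pi_{10}Q^\top e_i\|_2\|\Pi_{20}e_t\|_2=o_p(\nu).
\end{align*}
For a fixed unit vector $z$, one can thus write $z^\top\mathcal V^{-1/2}D_*^{-1}g=\sum_a\omega_au_a$. The weights are $\mathcal C$-measurable with $\sum_a\omega_a^2=1$, and $\max_a|\omega_a|=o_p(1)$ because $\|L\|_1\le c_L$. Apply the Berry--Esseen inequality given $\mathcal C$, followed by the Cram\'er--Wold device and Proposition \ref{expand}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{strong}]
In case (i), $s_*\le cn^{1/6}\sqrt T$, so $s_*/\nu\le cn^{-1/3}$. In case (ii), $s_*/\nu\le3d^{-1/3}$. In both cases \eqref{tune} and Assumption FS follow.
\end{proof}

\begin{proof}[Proof of Corollary \ref{var}]
It is enough to show that $\|A_\kappa-M_1\tilde Z_\kappa M_2\|_F=o_p(\nu)$. Under \eqref{short}, w.p.a.1 $\tilde Z_\kappa^\flat=0$ and $C_{i0}=M_i+P_i/(1+w_{i0}^2)$, which gives the claim. Under the second condition, \eqref{flat} and $\|C_{i0}P_i\|_2\le m^{-5}$ give $\|A_\kappa\|_2=o_p(\nu)$. The difference $A_\kappa-M_1\tilde Z_\kappa M_2$ then has spectral norm $o_p(\nu)$ and rank at most $4R^0$.
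\end{proof}

\subsection{Proof of Theorem \ref{lower}}

In this section $h\in(0,1)$ is a small constant, to be chosen last, and $c$ does not depend on $h$.

\emph{Design.} Let $Q$ consist of the first $q$ vectors of the discrete cosine basis of $\mathbb R^n$, and let $u_1,\dots,u_5$ be its first five columns. Their entries are at most $\sqrt{2/n}$ in absolute value. Let $v_1,\dots,v_5\in\mathbb R^T$ be orthonormal discrete cosine vectors supported on the odd periods $t<T$, so that their entries are $O(T^{-1/2})$. Put
\begin{align*}
X\coloneqq\nu\sum_{k=1}^5u_kv_k^\top+QX_0,
\end{align*}
where $X_0$ is chosen so that $\|X_0\|_F\le1$ and $X$ has rank $\min\{q,T\}$. The entries of $X$ are bounded.

Take $y_0=0$, $\alpha^0=0$ and $\beta^0\in[1,2]$. The ten vectors $v_k$ and $W^\top v_k$ are orthonormal. For a unit vector $\delta$, the fifth singular value of $\delta\cdot\tilde Z=\tilde X(\delta_1\beta^0W+\delta_2I)$ is therefore at least $\nu-3$. Thus Assumption CS holds with $R=R^0=2$.

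Call an independent pair $(\Gamma,\eps)$ admissible if it meets the following two conditions.
\begin{itemize}
\item $\Gamma$ and $\tilde\Gamma$ have rank 2, $\|\Gamma\|_F=O_p(\nu)$, and $s_*/\sigma_2(\tilde\Gamma)=O_p(1)$.
\item $\eps$ is centred Gaussian with covariance $(I_T+\Psi_2)\otimes(I_n+\Psi_1)$. Here the $\Psi_i$ are nonrandom and symmetric with $\|\Psi_i\|_2\le1/4$, the range of $\Psi_1$ lies in the span of the $u_k$, and that of $\Psi_2$ in the span of the $v_k$.
\end{itemize}
The entries of $(I_n+\Psi_1)^{1/2}-I_n$ are then $O(1/n)$, and those of $(I_T+\Psi_2)^{1/2}-I_T$ are $O(1/T)$. Admissible pairs therefore satisfy part (i).

Let $\xi$ be an $n\times T$ matrix of independent standard normals. Put $N_0\coloneqq0$ and $N_k\coloneqq hu_kv_k^\top$. It suffices to obtain a contradiction along a subsequence, since any admissible pair can be used elsewhere. Assume therefore that $(qT)^{1/3}/\sqrt{q+T}$ is either bounded or divergent.

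\begin{lemma}\label{hide}
For small $h$ and large $\nu$, there is a random matrix $\Gamma_0$, independent of $\xi$, with the following property. For $k=0,\dots,5$, the law of $\Gamma_0+\xi+N_k$ is within $ch^2$ in total variation of the law of $\Gamma+\eps$ for some admissible pair. For $k=0$ the two laws are equal.
\end{lemma}

\begin{proof}
\emph{Bounded case.} Here $s_*=O(\sqrt{q+T})$. Take $\Gamma_0=0$, and suppose that $q\ge T$. For $k\ge1$, let $V\coloneqq(v_k,v_{k'})$ with $k'\ne k$. Then $\xi$ has the law of $\frac12\Lambda V^\top+\eps$, where $\Lambda$ is $n\times2$ standard normal, $\Psi_1=0$ and $\Psi_2=-\frac14VV^\top$. The matrix $\Gamma\coloneqq(\frac12\Lambda+hu_ke_1^\top)V^\top$ absorbs $N_k$, and its norm is $O_p(\sqrt n)$. Projecting out $Q^\top u_k$ shows that $2\sigma_2(\tilde\Gamma)$ is at least the second singular value of a $(q-1)\times2$ standard normal matrix. Hence $\sqrt q/\sigma_2(\tilde\Gamma)=O_p(1)$.

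If $T>q$, use instead $U\coloneqq(u_k,u_{k'})$ and $\Gamma\coloneqq U(\frac12F+hv_ke_1^\top)^\top$, with $F$ a $T\times2$ standard normal matrix, $\Psi_1=-\frac14UU^\top$ and $\Psi_2=0$. For $k=0$, use the construction for $k=1$ without the term in $h$.

\emph{Divergent case.} Here $q,T\to\infty$. Put $s\coloneqq(hqT)^{1/3}$, so that $s_*=O(s)$ and $\sqrt{q+T}=o(s)$. With independent $\lambda\sim\mathcal N(0,I_n)$ and $f\sim\mathcal N(0,I_T)$, define
\begin{align*}
\Gamma_0\coloneqq s\Big(\frac{\lambda v_1^\top}{\sqrt q}-u_1v_1^\top+\frac{u_1f^\top}{\sqrt T}\Big).
\end{align*}
Note that it contains no term in $\lambda f^\top$.

Fix $k\ge1$ and represent $\xi=\xi_0+\frac12yv_k^\top+\frac12u_kz^\top$. Here $y$ and $z$ are standard normal vectors, $\xi_0$ is centred Gaussian with covariance $I-\frac14v_kv_k^\top\otimes I_n-\frac14I_T\otimes u_ku_k^\top$, and all are independent of each other and of $(\lambda,f)$. For $\tau\in[0,2h]$, define acute angles by $\sin\phi_1=\tau\sqrt q/s$ and $\sin\phi_2=\tau\sqrt T/s$, and rotate:
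\begin{align*}
\lambda&=\lambda_*\cos\phi_1-y_*\sin\phi_1,& y&=\lambda_*\sin\phi_1+y_*\cos\phi_1,\\
f&=f_*\cos\phi_2-z_*\sin\phi_2,& z&=f_*\sin\phi_2+z_*\cos\phi_2.
\end{align*}
The starred vectors are again independent standard normals. Substitution gives
\begin{align*}
\Gamma_0+\xi=\Lambda_*MF_*^\top+\Lambda_*p_1v_k^\top+u_kp_2^\top F_*^\top+\eps_*,\qquad\eps_*\coloneqq\xi_0+y_*v_*^\top+u_*z_*^\top,
\end{align*}
where
\begin{gather*}
\Lambda_*\coloneqq\Big(\frac{\lambda_*}{\sqrt q},u_1\Big),\qquad F_*\coloneqq\Big(v_1,\frac{f_*}{\sqrt T}\Big),\qquad M\coloneqq s\begin{pmatrix}\cos\phi_1&0\\-1&\cos\phi_2\end{pmatrix},\\
p_1\coloneqq\frac{\tau q}{2s}e_1,\qquad p_2\coloneqq\frac{\tau T}{2s}e_2,\\
v_*\coloneqq\tfrac12v_k\cos\phi_1-\tau v_1,\qquad u_*\coloneqq\tfrac12u_k\cos\phi_2-\tau u_1.
\end{gather*}
Now
\begin{align*}
p_2^\top M^{-1}p_1=\frac{\tau^2qT}{4s^3\cos\phi_1\cos\phi_2}=\frac{\tau^2}{4h\cos\phi_1\cos\phi_2}.
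\end{align*}
By continuity, this equals $h$ for some $\tau\le2h$. For that $\tau$,
\begin{align*}
\Gamma_0+\xi+N_k=\Gamma+\eps_*,\qquad\Gamma\coloneqq(\Lambda_*+u_kp_2^\top M^{-1})\,M\,(F_*^\top+M^{-1}p_1v_k^\top).
\end{align*}
The matrix $\Gamma$ is independent of $\eps_*$, and both $\Gamma$ and $\tilde\Gamma$ have rank 2 almost surely. The singular values of $Q^\top\Lambda_*$ and $F_*$ tend to one in probability, those of $M$ are of order $s$, and $\|p_1\|_2+\|p_2\|_2=o(s)$. Hence $s/\sigma_2(\tilde\Gamma)=O_p(1)$. Also $\|\Gamma\|_F=O_p(s\sqrt{n/q})=O_p(\nu)$.

The covariance of $\eps_*$ is $I+\Psi_2\otimes I_n+I_T\otimes\Psi_1$, where
\begin{align*}
\Psi_1\coloneqq u_*u_*^\top-\tfrac14u_ku_k^\top,\qquad\Psi_2\coloneqq v_*v_*^\top-\tfrac14v_kv_k^\top,\qquad\|\Psi_i\|_F\le ch.
\end{align*}
It differs from $(I_T+\Psi_2)\otimes(I_n+\Psi_1)$ by $\Psi_2\otimes\Psi_1$, whose Frobenius norm is at most $ch^2$. For small $h$ both covariances have eigenvalues in $[1/2,2]$, so the Kullback--Leibler divergence between the two Gaussian laws is at most $ch^4$. Pinsker's inequality gives the claim for $k\ge1$. For $k=0$, the same calculation with $\tau=0$ shows that $(\Gamma_0,\xi)$ is itself admissible.
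\end{proof}

The first six models have $\beta^0=1$ and the admissible pairs of Lemma \ref{hide}. The seventh has $\beta^0=1+h/\nu$ and the pair for $k=0$. Suppose that some $\hat\beta$ has the property in (ii), and let $\pi(N)$ be the probability that $\hat\beta>1$ when $Y=X+\Gamma_0+\xi+N$. Differentiating the Gaussian density of $\xi$ twice shows that, for some matrix $\nabla$ with $\|\nabla\|_F\le1$ and for all $N$,
\begin{align}
|\pi(N)-\pi(0)-\ip\nabla N|\le\tfrac12\|N\|_F^2.\label{taylor}
\end{align}

Under each of the first six models, $\Pr(\hat\beta>1)\to1/2$. By Lemma \ref{hide}, $\pi(0)\to1/2$ and $|\pi(N_k)-1/2|\le ch^2+o(1)$. Then \eqref{taylor} gives $|\ip\nabla{N_k}|\le ch^2+o(1)$. Since $\|hX/\nu-\sum_kN_k\|_F\to0$, a second use of \eqref{taylor} gives
\begin{align*}
\pi(hX/\nu)\le\tfrac12+ch^2+o(1).
\end{align*}
Under the seventh model, however,
\begin{align*}
\pi(hX/\nu)=\Pr\Big(\frac{\nu(\hat\beta-\beta^0)}{\sqrt v}>-\frac h{\sqrt v}\Big)\ge\Phi\Big(\frac h{\sqrt{\bar v}}\Big)-o(1),
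\end{align*}
where $\Phi$ is the standard normal distribution function. Because $\Phi'(0)>0$, the last two displays are incompatible when $h$ is small enough.\qed

\end{document}
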